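# Sharp Discretization Error Estimates for Entropy-Regularized Semi-Discrete Optimal Transport

Claude

*Autonomous unpublished manuscript*

**Abstract.** Entropy-regularized semi-discrete optimal transport (RSOT) is solved in practice by replacing the source density with a finite element function and its integrals with a quadrature rule. Khamlich, Romor and Rozza proved that the resulting dual potentials converge as the mesh size $h$ tends to zero, for a fixed target and a fixed regularization $\varepsilon$. This paper determines the rate. For the quadratic cost, a positive Lipschitz density on a domain star-shaped with respect to a ball, and a quadrature rule of order $m\ge2$, the maximum-norm error is bounded, up to a constant, by the density approximation error plus
$$\min\Big\{h^m/\varepsilon^{m-1},\ \ h^2/\varepsilon,\ \ h\sqrt{\log(1/h)}\Big\}.$$
The constant is independent of $h$, of $\varepsilon$, and of the number, weights and separation of the target points. A matching lower bound holds in all three regimes, for every tensor Gauss rule and every dimension $d\ge2$. For general smooth costs on Lipschitz domains, the first rate holds for $h\le\varepsilon$ in the mean square, and up to a logarithm in the maximum norm.

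## 1. Introduction

Optimal transport compares two probability measures through the cheapest way of moving one onto the other. In its semi-discrete form, the source $\mu$ has a density on a domain $\Omega\subset\mathbb R^d$ and the target $\nu$ consists of $N$ weighted points. An entropic penalty of strength $\varepsilon$ turns the dual problem into the minimization of a smooth convex function of a potential $\psi\in\mathbb R^N$.

Khamlich, Romor and Rozza [1] discretize this function with finite elements (FE) and Gaussian quadrature. Their Theorem 3.2 shows that the discrete minimizer $\psi^h$ converges to the exact minimizer $\psi$ as $h\to0$. The proof is by compactness and gives no rate. Their experiments include targets with more than $10^5$ points and values of $\varepsilon$ far below $h$, so a useful estimate has to be uniform in the target and explicit in $\varepsilon$.

Several stability results bear on this question. Carlier, Chizat and Laborde [2] show that entropic potentials are Lipschitz functions of the marginals in negative Sobolev norms. This gives high-order rates in $h$, with constants exponential in $1/\varepsilon$. Delalande [3] proves an $\varepsilon$-uniform lower bound on the dual Hessian in $L^2(\nu)$, for the quadratic cost on a convex domain; see [4] for related estimates with semiconcave costs. Belomestny [5] obtains maximum-norm bounds for sampled marginals that are polynomial in $1/\varepsilon$, under an additional stability hypothesis on the Sinkhorn map. Berman [6] analyzes a joint limit of mesh size and regularization for two smooth densities.

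Without regularization, Berman [7] proves an $H^1$ rate $h^{1/2}$ for a discretized Monge–Ampère equation. Letrouit and Manole [8] and Ruan [9] prove sharp $L^2$ stability of potentials when the *unperturbed* marginal belongs to certain log-concave classes. Here the unperturbed marginal is an arbitrary discrete measure. Ford [10] bounds the maximum-norm diameter of the set of potentials of one discretized problem by $O(h^{1/2})$, and by $O(h)$ on Cartesian grids. To our knowledge, the sharp dependence of $\psi^h-\psi$ on $(h,\varepsilon)$ was not known.

The contributions are the following.

1. **A Three-Regime Rate:** For the quadratic cost, the quadrature error in the maximum norm is at most of order $h^m/\varepsilon^{m-1}$ when $\varepsilon\ge h$. The bound becomes $h^2/\varepsilon$ for smaller $\varepsilon$, and saturates at $h\sqrt{\log(1/h)}$ (Theorem 3.1).
2. **General Costs and Domains:** For $h\le\varepsilon$, the first rate extends to smooth costs on connected Lipschitz domains, with a logarithmic loss in the maximum norm (Theorem 3.2).
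3. **Optimality:** The three-regime rate is attained for every small $h$ and every $\varepsilon\le1$. In particular, the square root of the logarithm cannot be removed (Theorem 3.5).

Section 2 recalls the dual problem. Section 3 describes the discretization and states the results, and Section 4 lists what remains open. The proofs are in Appendices A–D.

## 2. Dual Formulation of RSOT

Let $\mu=\rho\,dx$ be a probability measure on $\Omega$, and let $\nu=\sum_{j=1}^N\nu_j\delta_{y_j}$ with $\nu_j>0$ and $\sum_j\nu_j=1$. For a cost $c$, write $c_j=c(\cdot,y_j)$. For $v\in\mathbb R^N$, set $\nu(v)=\sum_j\nu_jv_j$ and $\operatorname{osc}v=\max_jv_j-\min_jv_j$.

A vector $\chi\in\mathbb R^N$ defines a soft maximum and plan densities
$$\phi_\chi(x)=\varepsilon\log\sum_j\nu_je^{(\chi_j-c_j(x))/\varepsilon},\qquad p_j(x|\chi)=\nu_je^{(\chi_j-c_j(x)-\phi_\chi(x))/\varepsilon}.$$
A compactly supported probability measure $\alpha$ sends to $y_j$ the mass
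$$\mathcal M_j^\alpha(\chi)=\int p_j(x|\chi)\,d\alpha(x).$$

**Problem 2.1 (Dual RSOT Problem).** Find a minimizer $\psi$ of $J_\varepsilon(\chi)=\int\phi_\chi\,d\mu-\nu(\chi)$. Equivalently, solve $\mathcal M^\mu(\psi)=\nu$.

For any positive probability vector $n$, the function $\int\phi_\chi\,d\alpha-n(\chi)$ is coercive and has a positive definite Hessian, modulo constant vectors. Hence $\mathcal M^\alpha(\chi)=n$ has a unique solution modulo constants. By the implicit function theorem, this solution is differentiable along the parameter paths used below. If $\mathcal M^\alpha(\chi)=\nu$, then
$$\chi_j=-\varepsilon\log\int e^{-(c_j+\phi_\chi)/\varepsilon}\,d\alpha,\qquad\text{so}\qquad\operatorname{osc}\chi\le2\max_j\|c_j\|_{L^\infty(\alpha)}.\tag{1}$$

**Remark 2.2 (Comparison Principle).** If $\chi'-\chi$ attains its maximum at the index $j$, then $p_j(\cdot|\chi')\ge p_j(\cdot|\chi)$. Therefore $\mathcal M_j^\alpha(\chi')\ge\mathcal M_j^\alpha(\chi)$ for every $\alpha$.

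## 3. Finite Element Discretization and Error Estimates

### 3.1. Mesh, Density and Quadrature

Let $\mathcal T_h$ be a finite mesh and $\rho_h$ an approximation of $\rho$. Quadrature nodes $x_q^K$ and weights $w_q^K$ define the measure
$$\mu_h=\sum_{K\in\mathcal T_h}\sum_qw_q^K\rho_h(x_q^K)\,\delta_{x_q^K}.$$
The discretized functional of [1] is $J^h_\varepsilon(\chi)=\int\phi_\chi\,d\mu_h-\nu(\chi)$, and $\psi^h$ denotes a minimizer.

Throughout, $0<h\le1/e$ and $0<\varepsilon\le1$. We fix an integer $m\ge2$ and a number $A\ge1$, and assume the following.

- **(H1)** $\Omega$ is a bounded connected Lipschitz domain. The density $\rho$ is $A$-Lipschitz, and $A^{-1}\le\rho\le A$.
- **(H2)** The cells are closed and convex, with nonempty disjoint interiors, diameter at most $h$, and union $\overline\Omega$. The rule on $K$ has nodes in $K$ and positive weights, and is exact for polynomials of degree at most $m-1$.
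- **(H3)** On every cell, $\rho_h\ge A^{-1}$ and $\|\rho_h\|_{C^m(K)}\le A$. The error $e_h=\|\rho-\rho_h\|_\infty$ is at most $Ah$, and $\mu_h$ has total mass one.

The mass normalization is necessary, since otherwise $J^h_\varepsilon$ is unbounded below. Unless stated otherwise, constants $C$ depend only on $\Omega$, $A$ and $m$.

### 3.2. Convergence Rates

Define
$$E_m(h,\varepsilon)=\min\Big\{\frac{h^m}{\varepsilon^{m-1}},\frac{h^2}{\varepsilon},h\sqrt{\log\tfrac1h}\Big\}=\begin{cases}h^m/\varepsilon^{m-1},&\varepsilon\ge h,\\ h^2/\varepsilon,&h/\sqrt{\log(1/h)}\le\varepsilon\le h,\\ h\sqrt{\log(1/h)},&\varepsilon\le h/\sqrt{\log(1/h)}.\end{cases}$$

**Theorem 3.1 (Convergence rate for the quadratic cost).** *Assume (H1)–(H3), and let $\Omega$ be star-shaped with respect to a ball (for instance, convex). Let $c(x,y)=\frac12|x-y|^2$ and $|y_j|\le A$ for all $j$. Then*
$$\operatorname{osc}(\psi^h-\psi)\le C\big(e_h+E_m(h,\varepsilon)\big).$$

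*Proof.* See Appendix B. ∎

**Theorem 3.2 (Convergence rate for general costs).** *Assume (H1)–(H3), $\|c_j\|_{C^m(\overline\Omega)}\le A$ for all $j$, and $h\le\varepsilon$. With $\eta=e_h+h^m/\varepsilon^{m-1}$,*
$$\operatorname{Var}_\nu(\psi^h-\psi)^{1/2}\le C\eta,\qquad\operatorname{osc}(\psi^h-\psi)\le C\eta\log(2/\varepsilon).$$

*Proof.* See Appendix C. ∎

**Remark 3.3 (Lagrange Elements).** Let $\rho\in C^{k+1}(\overline\Omega)$. Let $\rho_h$ be its interpolant of degree $k\ge1$ on shape-regular simplicial meshes, rescaled so that $\mu_h$ has mass one. Standard interpolation estimates give (H3) for small $h$, with $e_h=O(h^{k+1}+h^m)$. A rule exact to degree $2r-1$ has $m=2r$. With the normalization $\nu(\psi)=\nu(\psi^h)=0$, Theorem 3.1 gives
$$\max_j|\psi^h_j-\psi_j|=O\big(h^{k+1}+E_{2r}(h,\varepsilon)\big).$$
For fixed $\varepsilon$, the quadrature term is $h^{2r}$. The consistency estimate for the functionals in [1, Appendix A] has $h^{2r-k}$ in its place.

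**Remark 3.4 (Role of the Hypotheses).** The qualitative theorem of [1] requires neither connectedness nor a lower bound on $\rho$. A bound uniform in $\varepsilon$ needs some assumption of this kind. Take $\mu$ uniform on $(-2,-1)\cup(1,2)$ and $\nu$ uniform on $\{\pm1\}$. If $\mu_h$ gives the two intervals different masses, however close, the error stays of order one as $\varepsilon\to0$.

### 3.3. Optimality

**Theorem 3.5 (Matching lower bound).** *Let $d\ge2$ and $r\ge1$. Let $\Omega$ be a unit cube, $\rho=\rho_h=1$, and $c(x,y)=\frac12|x-y|^2$. There are $c_0,h_0>0$, depending only on $d$ and $r$, with the following property. For every $h\le h_0$ and $\varepsilon\le1$, there exist a target $\nu$ in the closed unit ball and a mesh of axis-parallel boxes, with diameters at most $h$ and sides at least $c_0h$, for which the tensor $r$-point Gauss rule gives*
$$\operatorname{osc}(\psi^h-\psi)\ge c_0\,E_{2r}(h,\varepsilon).$$

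*Proof.* See Appendix D. ∎

This is a worst-case statement. The mesh and target depend on $(h,\varepsilon)$, and the mesh may have hanging nodes.

**Remark 3.6 (Stability in $W_\infty$).** The argument in Appendix B.3 applies with any probability measure $\alpha$ on $\overline\Omega$ in place of $\mu_h$, provided $W_\infty(\alpha,\mu)\le h$. It bounds the change of the potential by $Ch\sqrt{\log(1/h)}$. The measures in Theorem 3.5 satisfy $W_\infty(\mu_h,\mu)\le h$. For $d\ge2$, this is therefore the optimal modulus of continuity that is uniform in $\varepsilon$ and in the target.

## 4. Conclusion

For the quadratic cost, the worst-case quadrature error of the RSOT potential has order $E_m(h,\varepsilon)$. A higher-order rule improves this order precisely when $h$ is small compared with $\varepsilon$. For $\varepsilon\le h$, all Gauss rules have the worst-case order of the midpoint rule, and the error remains $O(h\sqrt{\log(1/h)})$ however small $\varepsilon$ is.

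We have not determined whether star-shapedness can be removed from Theorem 3.1, whether the logarithm in Theorem 3.2 is necessary, or what the sharp rate is for general costs when $\varepsilon<h$.

## References

1. M. Khamlich, F. Romor, G. Rozza, *Efficient numerical strategies for entropy-regularized semi-discrete optimal transport*, arXiv:2507.23602.
2. G. Carlier, L. Chizat, M. Laborde, *Displacement smoothness of entropic optimal transport*, arXiv:2210.00225.
3. A. Delalande, *Nearly tight convergence bounds for semi-discrete entropic optimal transport*, arXiv:2110.12678.
4. L. Chizat, A. Delalande, T. Vaškevičius, *Sharper exponential convergence rates for Sinkhorn's algorithm in continuous settings*, arXiv:2407.01202.
5. D. Belomestny, *Uniform statistical convergence of empirical Sinkhorn potentials with exponential and polynomial dependence on the regularization parameter*, arXiv:2608.29152.
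6. R. J. Berman, *The Sinkhorn algorithm, parabolic optimal transport and geometric Monge–Ampère equations*, Numer. Math. 145 (2020).
7. R. J. Berman, *Convergence rates for discretized Monge–Ampère equations and quantitative stability of optimal transport*, arXiv:1803.00785.
8. C. Letrouit, T. Manole, *Sharp stability of Brenier potentials and its link to Poincaré inequalities*, arXiv:2610.37659.
9. Y. Ruan, *Sharp potential and Brenier map $W_2$-stability for log-concave sources*, arXiv:2610.39272.
10. W. Ford, *Quantitative uniqueness of Kantorovich potentials*, arXiv:2603.29595.
11. V. Maz'ya, *Sobolev Spaces*, 2nd ed., Springer, 2011.
12. C. Letrouit, Q. Mérigot, *Gluing methods for quantitative stability of optimal transport maps*, arXiv:2411.04908.
13. G. Stampacchia, *Le problème de Dirichlet pour les équations elliptiques du second ordre à coefficients discontinus*, Ann. Inst. Fourier 15 (1965).
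14. R. H. Nochetto, W. Zhang, *Pointwise rates of convergence for the Oliker–Prussner method for the Monge–Ampère equation*, Numer. Math. 141 (2019).
15. B. Maurey, *Some deviation inequalities*, Geom. Funct. Anal. 1 (1991).
16. S. Aida, D. Stroock, *Moment estimates derived from Poincaré and logarithmic Sobolev inequalities*, Math. Res. Lett. 1 (1994).

## Appendix A. Estimates for the linearized dual problem

Assume $\|c_j\|_{C^2(\overline\Omega)}\le C$ and fix any $\chi\in\mathbb R^N$. Let $\alpha=\mu$ or, when $h\le\varepsilon$, let $\alpha$ be any convex combination of $\mu$ and $\mu_h$. Write $p_j=p_j(\cdot|\chi)$, $n=\mathcal M^\alpha(\chi)$ and $Pw=\sum_jp_jw_j$. The symbols $\operatorname{Var}_x$ and $\operatorname{Cov}_x$ refer to the probability vector $p(x)$.

The dual Hessian and its associated operator are
$$H(v,w)=\frac1\varepsilon\int\operatorname{Cov}_x(v,w)\,d\alpha=\frac1{2\varepsilon}\sum_{i,j}(v_i-v_j)(w_i-w_j)\int p_ip_j\,d\alpha,$$
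$$(\mathcal Lv)_j=\frac1{\varepsilon n_j}\int p_j\,(v_j-Pv)\,d\alpha.$$
Thus $H(v,w)=n(w\,\mathcal Lv)$, and $n_j(\mathcal Lv)_j$ is the derivative of $\mathcal M_j^\alpha$ in the direction $v$.

Part (b) of the next lemma is due to Delalande [3, Theorem 3.2] for the quadratic cost on a convex domain. Gluing local variance bounds is a standard step, used in optimal transport in [12].

**Lemma A.1 (Poincaré and Nash inequalities).** *For all $w\in\mathbb R^N$ and $\varepsilon\le R\le1$:*

*(a) $p_j\le C\varepsilon^{-d}n_j$ on $\overline\Omega$;*

*(b) $\operatorname{Var}_n(w)\le CH(w,w)$;*

*(c) $n(w^2)\le CR\,H(w,w)+CR^{-d}\,n(|w|)^2$.*

*Proof.* We have $|\nabla\log p_j|\le C/\varepsilon$. If $h\le\varepsilon$, each $p_j$ therefore varies by a bounded factor on a cell. The integrals of $p_j$ and of $p_ip_j$ against $\mu$ and $\mu_h$ are then comparable, so it suffices to treat $\alpha=\mu$.

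Let $S_R(x)=\{z:|z|\le R,\ [x,x+z]\subset\Omega\}$. The interior cone condition gives $|S_R(x)|\ge R^d/C$ for $x\in\Omega$ and $R\le1$. Integrating $p_j$ over $x+S_\varepsilon(x)$ proves (a).

Put $F=Pw$, and let $z\cdot\nabla c$ denote the vector $(z\cdot\nabla c_j)_j$. Along a segment $x_t=x+tz$ in $\Omega$,
$$\frac d{dt}F(x_t)=-\frac1\varepsilon\operatorname{Cov}_{x_t}(w,z\cdot\nabla c),$$
$$\frac d{dt}P(z\cdot\nabla c)(x_t)=-\frac1\varepsilon\operatorname{Var}_{x_t}(z\cdot\nabla c)+P(D^2c[z,z])(x_t).$$
The second identity gives $\int_0^1\varepsilon^{-1}\operatorname{Var}_{x_t}(z\cdot\nabla c)\,dt\le C|z|$. Cauchy–Schwarz in the first then gives
$$|F(x+z)-F(x)|^2\le C|z|\int_0^1\varepsilon^{-1}\operatorname{Var}_{x_t}(w)\,dt.$$
Integrating, we obtain for every $R>0$
$$\int_\Omega\int_{S_R(x)}|F(x+z)-F(x)|^2\,dz\,dx\le CR^{d+1}H(w,w).\tag{2}$$

A bounded Lipschitz domain is a finite union of open sets $\Omega_l$, each star-shaped with respect to a ball $B_l$ [11, §1.1.9]. Let $F_l$ be the mean of $F$ on $B_l$. Taking $R=\operatorname{diam}\Omega$ in (2) gives $\int_{\Omega_l}|F-F_l|^2\le CH(w,w)$. Hence $|F_l-F_{l'}|^2\le CH(w,w)$ whenever $\Omega_l$ and $\Omega_{l'}$ overlap. Connectedness yields $\operatorname{Var}_\mu F\le CH(w,w)$. Since $\operatorname{Var}_nw=\operatorname{Var}_\mu F+\varepsilon H(w,w)$, (b) follows.

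Finally, average $|F(x)|\le|F(x+z)-F(x)|+|F(x+z)|$ over $z\in S_R(x)$. By (2) and Young's convolution inequality,
$$\|F\|_{L^2(\Omega)}^2\le CR\,H(w,w)+CR^{-d}\|F\|_{L^1(\Omega)}^2.$$
As $n(w^2)=\int F^2d\mu+\varepsilon H(w,w)$ and $\int|F|\,d\mu\le n(|w|)$, this proves (c). ∎

The next proof uses the truncation method of De Giorgi and Stampacchia [13], stopped at scale $\varepsilon$.

**Lemma A.2 (Maximum estimate).** *If $\mathcal Lv\le\delta$ with $\delta>0$, then for $\varepsilon\le R\le1$,*
$$\max_jv_j\le C\big(R\delta+R^{-d}n(v_+)\big).\tag{3}$$
*If $|\mathcal Lv|\le\delta$, then $\operatorname{osc}v\le C\delta$.*

*Proof.* We may assume $n(v_+)>0$. Let $V(k)=n(\{v>k\})$, and fix a small constant $\kappa>0$. Suppose that $V(k)\le\kappa s^d$ for some $s\in[\varepsilon,1]$. For $w=(v-k)_+$ we have
$$H(w,w)\le H(v,w)\le\delta\,n(w),\qquad n(w)^2\le V(k)\,n(w^2).$$
For small $\kappa$, the last term of Lemma A.1(c) at radius $s$ can be absorbed. This gives $n(w^2)\le Cs\delta\,n(w)$, hence $n(w)\le Cs\delta V(k)$. By Markov's inequality, $V(k+C's\delta)\le\kappa(s/2)^d$.

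Start from $s=R$ and $k_0=n(v_+)/(\kappa R^d)$, and halve $s$ until $s<\varepsilon$. We reach a level $k\le k_0+2C'R\delta$ with $V(k)\le\kappa\varepsilon^d$. By Lemma A.1(a), $P\mathbf 1_{\{v>k\}}\le\frac12$ if $\kappa$ is small. If $v_j=\max v>k$, then $v_j-Pv\ge(v_j-k)/2$ everywhere. Thus $v_j-k\le2\varepsilon\delta$, which proves (3).

For the last claim, normalize $n(v)=0$. Lemma A.1(b) gives $n(v^2)\le C\delta\,n(v^2)^{1/2}$. Now apply (3) to $\pm v$ with $R=1$. ∎

## Appendix B. Proof of the convergence rate for the quadratic cost

As in pointwise estimates for Monge–Ampère schemes (see, e.g., [14]), we compare the discrete solution with perturbed exact solutions. A quadratic term in $y$ absorbs the quadrature error, and a dilation of the source handles the boundary.

After a translation, $\Omega$ is star-shaped with respect to $B(0,r_0)$ and $|y_j|\le C$. Put $g_j=|y_j|^2/2$. Subtracting $g$ from both potentials reduces the cost to $c_j(x)=-x\cdot y_j$, and leaves
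$$u=\psi^h-\psi$$
unchanged. By (1), $\operatorname{osc}u\le C$. Since $g_i-g_j-y_j\cdot(y_i-y_j)=\frac12|y_i-y_j|^2$, we have for all $x\in\mathbb R^d$ and $s\in\mathbb R$
$$\frac1{p_j(x-sy_j\,|\,\chi+sg)}=\sum_i\frac{\nu_i}{\nu_j}\exp\frac{\chi_i-\chi_j+x\cdot(y_i-y_j)+\frac s2|y_i-y_j|^2}{\varepsilon}.\tag{4}$$

### B.1. Construction of the barriers

Extend $\rho$ by zero outside $\Omega$, and let $\mu^a$ have density $\rho^a(x)=a^{-d}\rho(x/a)$. For $0<b\le\frac12$, $|z|<r_0b$ and $x\in\mathbb R^d$,
$$(1-Cb)\,\rho^{1-b}(x)\le\rho(x+z)\le(1+Cb)\,\rho^{1+b}(x).\tag{5}$$
Indeed, star-shapedness gives $(1-b)\Omega+z\subset\Omega$ and $\Omega-z\subset(1+b)\Omega$, and (H1) compares the values of the densities.

**Lemma B.1 (Dilation and change of weights).** *Let $\frac12\le a\le2$ and $\mathcal M^{\mu^a}(\chi)=n$, where $|n_j/\nu_j-1|\le\delta\le\frac12$ for all $j$. Then $\operatorname{osc}(\chi-\psi)\le C(\delta+|a-1|)$.*

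*Proof.* The problem with source $\mu^a$ is the problem with source $\mu$ and cost $-ax\cdot y_j$. Appendix A therefore applies uniformly in $a$.

First keep $a$ fixed, and move the prescribed masses along $(1-t)\nu+tn$. The derivative of the solution satisfies $|\mathcal L\dot\chi|\le2\delta$, so $\operatorname{osc}\dot\chi\le C\delta$ by Lemma A.2.

Next keep the masses equal to $\nu$, and vary $a$. It remains to show that $\operatorname{osc}\partial_a\chi\le C$. Differentiating the mass constraint gives
$$\int\operatorname{Cov}_x(\partial_a\chi+x\cdot y,\ w)\,d\mu=0\qquad\text{for all }w.$$
Let $\ell_j=\log(p_j/\nu_j)$. Then $ax\cdot y_j=\varepsilon\ell_j-\chi_j$, up to a function of $x$ alone. Hence $v=a\,\partial_a\chi-\chi$ satisfies
$$H(v,w)=-\int\operatorname{Cov}_x(\ell(x),w)\,d\mu.\tag{6}$$

By Lemma A.1(a), $\ell_j\le\Lambda:=C\log(2/\varepsilon)$. The quantities $P\ell$ and $\nu_j^{-1}\int p_j\ell_j\,d\mu$ are relative entropies, so they lie in $[0,\Lambda]$. Taking coordinate vectors $w$ in (6) gives $|\mathcal Lv|\le\Lambda$.

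Also $P(\ell^2)=\sum_j\nu_je^{\ell_j}\ell_j^2\le\Lambda^2+1$. Taking $w=v$ in (6) and using Cauchy–Schwarz gives $H(v,v)\le\varepsilon(\Lambda^2+1)$. Thus $\operatorname{Var}_\nu v\le C\varepsilon\Lambda^2$. Apply (3) to $\pm(v-\nu(v))$ with $R=\varepsilon^{1/(2d+2)}$:
$$\operatorname{osc}v\le C\Lambda\big(R+R^{-d}\sqrt\varepsilon\big)\le C\varepsilon^{1/(2d+2)}\log(2/\varepsilon)\le C.$$
Since $\operatorname{osc}\chi\le C$ by (1), we get $\operatorname{osc}\partial_a\chi\le C$. ∎

Normalize $u$ to have $\nu$-median zero. Then the index sets $G_\pm=\{j:\pm u_j\le0\}$ have $\nu$-mass at least $\frac12$. Given $\tau>0$, $0<b\le\frac12$ and $0<\delta\le\frac14$, define probability vectors $n^\pm$ and potentials $\chi^\pm$ by
$$n_j^\pm=\nu_j\Big(1\pm2\delta\Big(1-\frac{\mathbf 1_{G_\pm}(j)}{\nu(G_\pm)}\Big)\Big),\qquad\mathcal M^{\mu^{1\mp b}}(\chi^\pm)=n^\pm.\tag{7}$$
By Lemma B.1, the additive constants in $\chi^\pm$ can be chosen so that
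$$v^\pm:=\pm(\psi^h-\chi^\pm)+\tau g\qquad\text{satisfy}\qquad\|v^\pm\mp u\|_\infty\le C(\tau+b+\delta).\tag{8}$$

### B.2. The first two regimes

**Lemma B.2 (Absorption of the quadrature error).** *There is a number $0<\tau\le C\min\{h^m/\varepsilon^{m-1},h^2/\varepsilon\}$ with the following property. For any $\chi$ and $j$, put $f_s(x)=p_j(x-sy_j|\chi+sg)$. Then, for every $s\in\mathbb R$ and both orderings $(\alpha,\beta)$ of the pair $\mu,\mu_h$,*
$$\int f_s\,d\beta\ge\big(1-C(\tau+e_h)\big)\int f_{s+\tau}\,d\alpha.$$

*Proof.* Put $\xi_i=(y_i-y_j)/\varepsilon$. By (4), there are $a_i>0$ such that
$$f:=f_s=\Big(\sum_ia_ie^{x\cdot\xi_i}\Big)^{-1},\qquad f_{s+\tau}=\Big(\sum_ia_ie^{x\cdot\xi_i+\tau\varepsilon|\xi_i|^2/2}\Big)^{-1}.$$
Let $\kappa\in(0,1]$ be a small constant, fixed in the first case below.

*Case $h\le\kappa\varepsilon$.* Set $\theta_i(x)=a_ie^{x\cdot\xi_i}f(x)$, a probability vector, and $\Theta=\sum_i\theta_i|\xi_i|^2\le C\varepsilon^{-2}$. A derivative of $f$ of order $l$ equals $f$ times a linear combination of products of $\theta$-moments of $\xi$, each product having total degree $l$. Hölder's inequality and $|\xi_i|\le C/\varepsilon$ give
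$$|D^lf|\le Cf\sum_i\theta_i|\xi_i|^l\le Cf\,(1+\varepsilon^{2-m}\Theta),\qquad0\le l\le m.$$
Both $f$ and $\Theta$ vary by a bounded factor on each cell. Expanding $f\rho_h$ to degree $m-1$ on each cell, and using (H2) and (H3), we get
$$\Big|\int f\,d(\mu-\mu_h)\Big|\le C_1\int f\,\big(e_h+h^m+h^m\varepsilon^{2-m}\Theta\big)\,d\alpha$$
with $C_1\ge1$ independent of $\kappa$.

Take $\tau=4C_1h^m\varepsilon^{1-m}$. Then $\tau\varepsilon\Theta\le C\kappa^m$, and we fix $\kappa$ so that this is at most $2$. The function $Y=1-\tau\varepsilon\Theta/4$ satisfies $Y\ge\frac12$ and
$$f_{s+\tau}\le\frac f{1+\tau\varepsilon\Theta/2}\le fY.$$
The quadrature estimate gives $\int f\,d\beta\ge(1-2C_1(e_h+h^m))\int fY\,d\alpha$. Since $h^m\le\tau$, the claim follows.

*Case $h>\kappa\varepsilon$.* Take $\tau=h^2/(2\varepsilon)$, so that $h\le C\tau$. On a cell $K$, the densities $\rho$ and $\rho_h$ equal a common constant up to a factor $1+O(h)$. It therefore suffices to prove $\int f\,d\beta\ge\int f_{s+\tau}\,d\alpha$ when $\alpha,\beta$ are, in either order, the normalized Lebesgue and quadrature measures of $K$.

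These two measures have the same barycenter $\bar x$, because $m\ge2$. By Hoeffding's lemma, each gives the function $e^{(x-\bar x)\cdot\xi}$ an integral of at most $e^{h^2|\xi|^2/8}$. Let
$$S=\sum_ia_ie^{\bar x\cdot\xi_i+h^2|\xi_i|^2/8}.$$
Jensen's inequality gives $\int f\,d\beta\ge(\int f^{-1}d\beta)^{-1}\ge1/S$. Now let $\theta_i$ be the $i$-th term of $S$ divided by $S$, and put $\bar\xi=\sum_i\theta_i\xi_i$. By convexity,
$$\frac1{f_{s+\tau}(x)}=S\sum_i\theta_ie^{(x-\bar x)\cdot\xi_i+h^2|\xi_i|^2/8}\ge Se^{(x-\bar x)\cdot\bar\xi+h^2|\bar\xi|^2/8}.$$
Hoeffding's lemma with $\xi=-\bar\xi$ gives $\int f_{s+\tau}\,d\alpha\le1/S$. ∎

Take this $\tau$, and choose $b=C\tau$ so that $\tau|y_j|<r_0b$ for all $j$. Apply Lemma B.2 to the potential $\chi-\tau g$ with $s=0$ and $\beta=\mu_h$, and to the potential $\chi$ with $s=-\tau$ and $\beta=\mu$. After a translation in the integral against $\mu$, (5) gives
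$$\mathcal M^{\mu_h}_j(\chi-\tau g)\ge(1-\delta)\,\mathcal M_j^{\mu^{1-b}}(\chi),\qquad\mathcal M_j^{\mu^{1+b}}(\chi-\tau g)\ge(1-\delta)\,\mathcal M_j^{\mu_h}(\chi)\tag{9}$$
for all $\chi$ and $j$, with $\delta=C(\tau+e_h)$. We may assume $b\le\frac12$ and $\delta\le\frac14$, since otherwise the bound $\operatorname{osc}u\le C$ suffices.

Let $j$ maximize $v^+=\psi^h-(\chi^+-\tau g)$. Remark 2.2 and (9) give $\nu_j\ge(1-\delta)n_j^+$. Since $(1-\delta)(1+2\delta)>1$, this forces $j\in G_+$.

Let $j$ maximize $v^-=\chi^--(\psi^h-\tau g)$. In the same way $n_j^-\ge(1-\delta)\nu_j$, which forces $j\in G_-$.

By (8), we conclude that
$$\operatorname{osc}u\le C\big(e_h+\min\{h^m/\varepsilon^{m-1},h^2/\varepsilon\}\big).\tag{10}$$

### B.3. The third regime

We now compare exponentially weighted sums of masses instead of individual masses. The pairing of a Gaussian kernel with a quadratic perturbation was suggested by Maurey's infimum-convolution inequality [15]. We use the inequality between the logarithmic and arithmetic means:
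$$2(X-Y)^2\le(X+Y)(X-Y)\log(X/Y),\qquad X,Y>0.\tag{11}$$
Let $\gamma(z)=(\pi h^2)^{-d/2}e^{-|z|^2/h^2}$.

**Lemma B.3 (Monotonicity formula).** *Let $\lambda>0$ and $\tau=\lambda h^2$. Let $Z$ have density $\gamma(\cdot-z_0)$, where $|z_0|\le h$. For all $x_0\in\mathbb R^d$ and $\chi,v\in\mathbb R^N$, the function*
$$\Phi(t)=\mathbb E\sum_je^{\lambda v_j}\,p_j\big(x_0+t^2Z-t^3\tau y_j\ \big|\ \chi+t^3\tau g-tv\big)$$
*is nonincreasing on $\mathbb R$.*

*Proof.* Write $\Delta_{ji}=y_j-y_i$. By (4), the derivative in $t$ of the factor $p_j$ is
$$\frac1\varepsilon\sum_ip_ip_j\,b_{ji},\qquad b_{ji}=2tZ\cdot\Delta_{ji}-\tfrac32t^2\tau|\Delta_{ji}|^2-(v_j-v_i),$$
where $p_i$ has the same arguments as $p_j$. This grows at most linearly in $Z$, so we may differentiate under the expectation.

In the $j$-th term, substitute $Z=\zeta+t\tau y_j$. The spatial argument becomes $x_0+t^2\zeta$, which no longer depends on $j$. Hence
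$$\Phi'(t)=\frac1\varepsilon\int\sum_{i<j}p_ip_j\,(F_jb_{ji}+F_ib_{ij})\,d\zeta,\qquad F_j=e^{\lambda v_j}\gamma(\zeta+t\tau y_j-z_0).$$
Fix a pair, and put $\Delta=\Delta_{ji}$ and $\bar Z=\zeta+t\tau(y_i+y_j)/2$. Then
$$b_{ji}=2t\bar Z\cdot\Delta-(v_j-v_i)-\tfrac12t^2\tau|\Delta|^2,\qquad\frac1\lambda\log\frac{F_j}{F_i}=v_j-v_i-2t(\bar Z-z_0)\cdot\Delta.$$
It follows that
$$F_jb_{ji}+F_ib_{ij}=(F_j-F_i)\Big(2tz_0\cdot\Delta-\frac1\lambda\log\frac{F_j}{F_i}\Big)-\tfrac12t^2\tau|\Delta|^2(F_i+F_j).$$
Let $\theta=|F_j-F_i|/(F_i+F_j)$ and $Y=|t|\,h\,|\Delta|$. By (11), the right-hand side is at most
$$(F_i+F_j)\Big(2\theta Y-\frac2\lambda\theta^2-\frac\lambda2Y^2\Big)=-\frac{F_i+F_j}{2\lambda}(2\theta-\lambda Y)^2\le0.\qquad∎$$

Now set
$$\tau=h\sqrt{\log(1/h)},\qquad\lambda=\tau/h^2,\qquad b=B\tau,\qquad\vartheta=h^{r_0^2B^2/8}.$$
Thus $\lambda\tau=\log(1/h)$. The constant $B\ge1$ will be fixed at the end, and until then all constants are independent of it. We take $B$ large enough that $\tau|y_j|\le r_0b/2$ and $\vartheta\le h$. Since $\operatorname{osc}u\le C$, we may assume that $h$ is small in terms of $B$.

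Spread the mass of each node uniformly over its cell. This couples $\mu_h$ with a density $\bar\rho=(1+O(h))\rho$, and moves points by at most $h$. We use no other property of $\mu_h$ in the rest of this appendix. Put $\sigma=\gamma*\bar\rho$.

*Step 1: comparison of densities.* We have $\int_{|z|\ge r_0b/2}\gamma\le C\vartheta$. Restricting the convolution to $|z|<r_0b/2$ and using (5) gives
$$\sigma(x+\tau y_j)\ge(1-\delta)\rho^{1-b}(x),\tag{12}$$
where $\delta=C_2b\le\frac14$ for a sufficiently large constant $C_2\ge1$.

For an upper bound, split $\sigma(x-\tau y_j)=\int\gamma(z-\tau y_j)\bar\rho(x-z)\,dz$ at $|z|=r_0b$. On the outer region, $|z-\tau y_j|\ge|z|/2$. Hence
$$\sigma(x-\tau y_j)\le(1+\delta)\rho^{1+b}(x)+T(x),\qquad T(x)=\int_{|z|\ge r_0b}\gamma(z/2)\,\bar\rho(x-z)\,dz.\tag{13}$$
The function $T$ does not depend on $j$, and $\int T\le C\vartheta$.

*Step 2: exponential moments.* Form the barriers (7)–(8) with these parameters, and let $f^\pm=e^{\lambda v^\pm}$. Apply Lemma B.3 with $\chi=\psi^h$ and $v=v^\pm$, and integrate over $(x_0,x_0+z_0)$ distributed according to the coupling. At $t=0$ the result is $\nu(f^\pm)$. At $t=\pm1$ the potential is $\chi^\pm$, so the result is
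$$\sum_jf_j^\pm\int p_j(x|\chi^\pm)\,\sigma(x\pm\tau y_j)\,dx.$$
Monotonicity, (12) and (13) give
$$\nu(f^+)\ge(1-\delta)\,n^+(f^+),\qquad\nu(f^-)\le(1+\delta)\,n^-(f^-)+C\vartheta\max f^-.$$
By (7), $n^\pm(f)=(1\pm2\delta)\nu(f)\mp2\delta\,\nu(f\mid G_\pm)$. Rearranging gives, for both signs,
$$\nu(f^\pm)\le4\max_{G_\pm}f^\pm+C\delta^{-1}\vartheta\max f^\pm.$$
Let $X_\pm=e^{\lambda\max(\pm u)}$. Using (8), $e^{\lambda b}=h^{-B}$ and $\delta\ge h$, we obtain
$$\nu(e^{\pm\lambda u})\le h^{-CB}(1+\vartheta X_\pm).\tag{14}$$

*Step 3: from moments to the maximum.* The function $U=\phi_{\psi^h}-\phi_\psi$ is $C$-Lipschitz on $\overline\Omega$. By Jensen's inequality,
$$\sum_jp_j(\cdot|\psi)\,u_j\le U\le\sum_jp_j(\cdot|\psi^h)\,u_j.$$
A second use of Jensen's inequality, with the marginal constraints, gives
$$\int e^{\lambda U}d\mu_h\le\nu(e^{\lambda u}),\qquad\int e^{-\lambda U}d\mu\le\nu(e^{-\lambda u}).$$
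Both measures give mass at least $h^d/C$ to every ball of radius $2h$ centered in $\overline\Omega$. Therefore
$$e^{\lambda\max(\pm U)}\le Ch^{-d}e^{C\lambda h}\,\nu(e^{\pm\lambda u}).$$
Formula (1) and the coupling give $\min U-Ch\le u_j\le\max U+Ch$, because $x\cdot y_j-\phi_\psi(x)$ is $C$-Lipschitz. Since $\lambda h\le\log(1/h)$, we get $X_\pm\le h^{-C}\nu(e^{\pm\lambda u})$. With (14), this yields
$$X_\pm\le h^{-C_3B}\big(1+h^{r_0^2B^2/8}X_\pm\big).$$
Fix $B$ so that $r_0^2B^2/8\ge C_3B+1$. The last term is then absorbed, and $X_\pm\le2h^{-C_3B}$. Thus
$$\operatorname{osc}u\le C\lambda^{-1}\log(1/h)=Ch\sqrt{\log(1/h)}.$$
Together with (10), this proves Theorem 3.1. ∎

## Appendix C. Proof of the convergence rate for general costs

For $s\in[0,1]$, let $\psi_s$ be the potential for the source $\alpha=(1-s)\mu+s\mu_h$ and the target $\nu$. It suffices to prove both estimates for $v=\partial_s\psi_s$, uniformly in $s$. We use Appendix A with $\chi=\psi_s$ and $n=\nu$. Recall that $\int p_j\,d\mu$ is comparable to $\nu_j$. Differentiating the mass constraint gives
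$$H(v,w)=\int Pw\,d(\mu-\mu_h).$$
Put $d_{ij}=|\nabla c_i-\nabla c_j|+\varepsilon$, and define
$$\mathcal V(w)=\frac1\varepsilon\int\sum_{i,j}p_ip_j|w_i-w_j|\,d_{ij}\,d\mu,\qquad\mathcal A(w)=\frac1\varepsilon\int\sum_{i,j}p_ip_j(w_i+w_j)\,d_{ij}^2\,d\mu.$$

*Step 1: consistency.* We have
$$\nabla Pw=-\frac1{2\varepsilon}\sum_{i,j}p_ip_j(w_i-w_j)(\nabla c_i-\nabla c_j).$$
For $l\le m-1$, we also have $|D^lp_i|\le C\varepsilon^{-l}p_i$ and $|D^l(\nabla c_i-\nabla c_j)|\le C\varepsilon^{-l}d_{ij}$. Hence
$$|D^lPw|\le C\varepsilon^{-l}\sum_{i,j}p_ip_j|w_i-w_j|\,d_{ij},\qquad1\le l\le m.$$
Since $h\le\varepsilon$, the functions $p_i$ and $d_{ij}$ vary by bounded factors on each cell. A cellwise Taylor expansion of $\rho_hPw$ gives
$$|H(v,w)|\le C\eta\big(\mathcal V(w)+\nu(|w|)\big).\tag{15}$$

*Step 2: integration by parts.* We claim that
$$\mathcal A(w)\le C\big(\mathcal V(w)+\nu(w)\big)\qquad\text{for }w\ge0.\tag{16}$$
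Symmetrizing in $i$ and $j$ gives
$$\operatorname{div}\sum_jp_jw_j\nabla c_j=\sum_jp_jw_j\Delta c_j-\frac1{4\varepsilon}\sum_{i,j}p_ip_j\Big[(w_i+w_j)|\nabla c_i-\nabla c_j|^2+(w_i-w_j)\big(|\nabla c_i|^2-|\nabla c_j|^2\big)\Big].$$
Integrate over $\Omega$. By the trace inequality, the boundary term is at most
$$C\int_{\partial\Omega}Pw\le C\|Pw\|_{W^{1,1}(\Omega)}\le C\big(\mathcal V(w)+\nu(w)\big).$$
The second term in the bracket contributes at most $C\mathcal V(w)$. The Laplacian term, and the summand $\varepsilon$ in $d_{ij}$, contribute at most $C\nu(w)$. This proves (16).

*Step 3: the mean-square bound.* Normalize $\nu(v)=0$. Cauchy–Schwarz and (16) give $\mathcal V(v)^2\le CH(v,v)\mathcal A(\mathbf 1)\le CH(v,v)$. By (15) and Lemma A.1(b), $H(v,v)\le C\eta H(v,v)^{1/2}$. Hence $\operatorname{Var}_\nu v\le C\eta^2$.

*Step 4: the maximum bound.* We follow the classical derivation of exponential integrability from a Poincaré inequality [16]. Normalize $v$ to have median zero. Put $f=e^{\lambda v}$ with $\lambda=\kappa/\eta$, where $\kappa$ is a small constant. By (11), Cauchy–Schwarz, (15) and (16),
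$$\mathcal V(f)^2\le C\lambda H(v,f)\,\mathcal A(f)\le C\kappa\big(\mathcal V(f)+\nu(f)\big)^2.$$
For small $\kappa$, this gives $\mathcal V(f)\le\nu(f)$. Then Lemma A.1(b), (11) and (15) give
$$\operatorname{Var}_\nu\sqrt f\le CH(\sqrt f,\sqrt f)\le C\lambda H(v,f)\le C\kappa\,\nu(f)\le\tfrac14\nu(f).$$
The median condition gives $\nu(\sqrt f)\le1+\sqrt{\nu(f)/2}$. Together, these inequalities imply $\nu(f)\le C$.

With $k=d\lambda^{-1}\log(1/\varepsilon)$, it follows that
$$\nu\big((v-k)_+\big)\le\lambda^{-1}e^{-\lambda k}\nu(f)\le C\eta\varepsilon^d.$$
Coordinate vectors in (15) give $|\mathcal Lv|\le C\eta/\varepsilon$. Applying (3) to $v-k$ with $R=\varepsilon$ yields $\max v\le k+C\eta\le C\eta\log(2/\varepsilon)$. The same argument applies to $-v$, which proves Theorem 3.2. ∎

## Appendix D. Proof of the lower bound

Constants in this appendix depend only on $d$ and $r$. We use the cost $-x\cdot y$ and take $\Omega=(-\frac12,\frac12)\times(0,1)^{d-1}$; translating $\Omega$ does not change $u=\psi^h-\psi$. Define $s$ by $2s=1/\lceil2\sqrt d/h\rceil$. All boxes below have sides between $2s$ and $4s$.

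### D.1. Two target points

Use the uniform mesh of side $2s$, with $y_1=(1,0,\dots,0)$ and $y_2=0$. Normalize $\psi_2=\psi_2^h=0$ and let $\nu_1\to0$. By (1), the potentials stay bounded, so both soft maxima tend to zero uniformly. Using (1) again,
$$u_1\to\varepsilon\,G(2s/\varepsilon),\qquad G(t)=\log\frac{\int_0^1e^{tx}dx}{Q(e^{tx})},$$
where $Q$ is the $r$-point Gauss rule on $[0,1]$.

The Gauss remainder for a function $f$ is a fixed positive multiple of $f^{(2r)}$ at some point of $[0,1]$. So $G>0$ on $(0,\infty)$, and $G(t)/t^{2r}$ has a positive limit at $0$. Since all nodes are interior, $G(t)/t$ has a positive limit at infinity. For small $\nu_1$, we therefore have
$$\operatorname{osc}u\ge C^{-1}\min\{h^{2r}/\varepsilon^{2r-1},h\}.$$
This proves the theorem when $h\le C_0\varepsilon$, for any fixed $C_0$. From now on, $h>C_0\varepsilon$ with $C_0$ large, and $h$ is small.

### D.2. A multiscale target

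The target will have Laguerre cells arranged in staggered rows of geometrically decreasing height. The mesh is shifted from row to row so that quadrature overestimates the mass of every inner cell.

*Choice of the shift.* Let $t_q\in(-1,1)$ be the Gauss nodes, with weights $\omega_q$ normalized to sum to one. The $2$-periodic function
$$\theta\mapsto\sum_q\omega_q\operatorname{dist}(t_q+\theta,2\mathbb Z)$$
has mean $\frac12$. We claim that it is not constant.

If it were, its second derivative would vanish, so the measure $\sum_q\omega_q\delta_{t_q}$ on $\mathbb R/2\mathbb Z$ would be invariant under translation by $1$. The rule would then consist of $r/2$ nodes in $(-1,0)$ and their translates. The map $f\mapsto f+f(\cdot+1)$ is a bijection on polynomials of degree at most $2r-1$. These $r/2$ nodes would therefore form a rule on $(-1,0)$ exact to that degree. This fails for the square of their node polynomial, and the claim follows.

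We can thus fix $\theta$ and $0<\kappa\le\frac1{40}$ such that the representatives $\zeta_q\in[-1,1]$ of $t_q+\theta$ modulo $2$ satisfy
$$|\zeta_q|\le1-\kappa,\qquad\sum_q\omega_q|\zeta_q|\le\tfrac12-20\kappa.\tag{17}$$

*Parameters.* Let $\Lambda=10/\kappa$, and let $M$ be a large constant, to be chosen in terms of $\kappa$ only. Set
$$\bar k=\Big\lfloor\frac{\log(1/h)}{2\log\Lambda}\Big\rfloor,\qquad\ell=\max\Big\{\frac{M\varepsilon}s,\ \frac1{\sqrt{\log(1/h)}}\Big\},\qquad\bar n=\Big\lfloor\frac1{2\ell}\Big\rfloor.$$
Then $\ell s\ge M\varepsilon$ and $s\Lambda^{\bar k}\le\sqrt h$. For large $C_0$ and small $h$, we also have $\ell\le\frac1{20}$ and $\bar k\ge1$.

*Mesh.* Use the uniform step $2s$ in $x_2,\dots,x_d$. For $1\le k\le\bar k$, consider the layers in $x_2$ that meet the zone $\kappa\Lambda^{-k}\le x_2\le\frac52\Lambda^{-k}$. In these layers, cut the $x_1$-interval at the points of $s(k+\theta+1+2\mathbb Z)$, omitting cuts at distance less than $2s$ from its ends. For small $h$, no layer meets two zones. Cut the remaining layers uniformly. Away from the ends, the nodes of zone $k$ have $x_1\in s(k+\zeta_q+2\mathbb Z)$.

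*Target.* The indices are the integer pairs $j=(n,k)$ with $|n|\le\bar n$, $0\le k\le\bar k$ and $n\equiv k\pmod2$. Define
$$y_j=(\ell n,\,-\ell s\Lambda^k,\,0,\dots,0),\qquad\varphi_j=\ell s\Big(2k-\frac{n^2}2\Big),\qquad\nu_j=\int\frac{e^{(x\cdot y_j+\varphi_j)/\varepsilon}}{\sum_{j'}e^{(x\cdot y_{j'}+\varphi_{j'})/\varepsilon}}\,d\mu_h.$$
Then $|y_j|\le1$, and $\psi^h=\varphi-\varepsilon\log\nu$ solves the discrete problem. Call $j$ *inner* if $k\ge1$ and $|n|\le\bar n-2$.

**Lemma D.1 (Strict barrier).** *If $M$ is large and $h$ is small, then $\mathcal M_j^\mu(\psi^h+\kappa\varphi)<\nu_j$ for every inner $j$.*

*Proof.* Fix an inner $j=(n,k)$, and write $x_1=s(n+\zeta)$, $x_2=\Lambda^{-k}t$. For another index $j'=(n+i,k-l)$, where $i\equiv l\pmod2$, we have
$$(x\cdot y_j+\varphi_j)-(x\cdot y_{j'}+\varphi_{j'})=\ell s\,D_{i,l},\qquad D_{i,l}=\frac{i^2}2-i\zeta+2l+t(\Lambda^{-l}-1).$$

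*The discrete mass.* Consider the region $|\zeta|\le1-\kappa$, $\kappa\le t\le\frac52-|\zeta|-\kappa$. There $D_{i,0}\ge\kappa|i|$ for even $i\neq0$, and
$$D_{i,l}\ge\tfrac12(|i|-1)^2+\kappa|l|\qquad\text{for }l\ne0.$$
To check this, start from $\frac{i^2}2-i\zeta\ge\frac12(|i|-1)^2-\frac12+|i|(1-|\zeta|)$. For $l=1$, use $|i|\ge1$ and the upper bound on $t$. For $l\ge2$, use $t\le\frac52$. For $l\le-1$, use $t(\Lambda^{|l|}-1)\ge9|l|$.

Consequently $\sum_{(i,l)\ne(0,0)}e^{-MD_{i,l}}\le\kappa$ on the region when $M$ is large, and so $p_j(\cdot|\psi^h)\ge1-\kappa$ there. The region is far from the ends of the $x_1$-interval, since $|x_1|\le s/\ell\le h\sqrt{\log(1/h)}$.

For each $q$, count the nodes with $\zeta=\zeta_q$ in the layers contained in $\{\kappa\le t\le\frac52-|\zeta_q|-\kappa\}$. Incomplete layers remove a length of at most $4s\le\kappa\Lambda^{-k}$ in $x_2$. By (17),
$$\nu_j\ge(1-\kappa)\,2s\Lambda^{-k}\sum_q\omega_q\big(\tfrac52-|\zeta_q|-3\kappa\big)\ge4s\Lambda^{-k}(1+7\kappa).\tag{18}$$

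*The continuous mass.* The potential $\psi^h+\kappa\varphi$ corresponds to replacing $\varphi$ by $(1+\kappa)\varphi$. Substitute $(x_1,x_2)=(1+\kappa)(s(n+\zeta),\Lambda^{-k}t)$. The differences of exponents become $(1+\kappa)\ell sD_{i,l}/\varepsilon$. Since $j$ is inner, the indices with $(i,l)=(\pm2,0)$ and $(\pm1,1)$ are present. Comparing with these four gives
$$p_j(x|\psi^h+\kappa\varphi)\le\exp\Big(-M\max\big\{0,\ 2|\zeta|-2,\ t(1-\Lambda^{-1})+|\zeta|-\tfrac52\big\}\Big).$$
By dominated convergence, the integral of the right-hand side over $\zeta\in\mathbb R$, $t\ge0$ tends, as $M\to\infty$, to
$$\frac1{1-\Lambda^{-1}}\int_{-1}^1\big(\tfrac52-|\zeta|\big)\,d\zeta=\frac4{1-\Lambda^{-1}}<4(1+\kappa).$$
For large $M$, we get $\mathcal M_j^\mu(\psi^h+\kappa\varphi)\le4s\Lambda^{-k}(1+\kappa)^3$. This is smaller than the lower bound in (18). ∎

Let $j_*$ maximize $u+\kappa\varphi=(\psi^h+\kappa\varphi)-\psi$. By Remark 2.2, $\mathcal M^\mu_{j_*}(\psi^h+\kappa\varphi)\ge\nu_{j_*}$, so $j_*$ is not inner by Lemma D.1. Let $j_0=(n,\bar k)$ be the index with $n\in\{0,1\}$. Then
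$$\operatorname{osc}u\ge u_{j_*}-u_{j_0}\ge\kappa(\varphi_{j_0}-\varphi_{j_*})\ge\kappa\ell s\Big(\min\Big\{2\bar k,\frac{(\bar n-2)^2}2\Big\}-\frac12\Big).$$
Both entries of the minimum are at least $1$. Both are also at least $\ell^{-2}/C$, because $\ell^{-2}\le\log(1/h)$. Therefore
$$\operatorname{osc}u\ge\frac s{C\ell}\ge c_0\min\Big\{\frac{h^2}\varepsilon,\ h\sqrt{\log(1/h)}\Big\}=c_0\,E_{2r}(h,\varepsilon).$$
This proves Theorem 3.5. ∎
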